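# Recovering Invisible Edges from Noisy and Incomplete Tomographic Data

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05; 62C20; 44A12; 94A08.

*Key words and phrases.* X-ray transform, incomplete data, edge detection, minimax estimation, exact constant, converse of Abel's theorem.

## Abstract

We study estimation of the edges of a piecewise polynomial image in $\mathbb R^d$ from line integrals observed in white noise on an arbitrary open set of lines. The only requirement is that every point of the field of view lies on an observed line. No observed line need be tangent to an edge, so the edges may be invisible in the microlocal sense. We prove that such data determine the image, with Lipschitz stability when the edges are smooth, and we find the minimax rates of convergence. For edges of smoothness $1<\beta\le2$ we obtain the exact asymptotics of the local minimax Hausdorff risk. It depends on the observed lines only through one explicit integral.

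## 1 Introduction

This paper is concerned with locating the edges of an image when only some of its line integrals are measured, and the measurements are noisy. The image is a function $f$ on the unit ball of $\mathbb R^d$, $d\ge2$, which jumps across a smooth hypersurface $\Gamma$. Incomplete data are common. In limited-angle tomography the directions are confined to a cone, and in interior tomography only lines through a small region are measured.

The theory of edge recovery is built on lines tangent to $\Gamma$. A smooth edge leaves a singularity in the data only at such lines [Quinto (1993)], and the parts of $\Gamma$ with no measured tangent line are called invisible. For general functions the limited-angle problem is severely ill-posed and the interior problem lacks uniqueness [Natterer (1986)]; logarithmic stability estimates are given by Caro, Dos Santos Ferreira and Ruiz (2014). Prior knowledge of $f$ in the region of interest restores uniqueness in the interior problem [Katsevich, Katsevich and Wang (2012), Ilmavirta and Mönkkönen (2020)]. Planar convex sets can be estimated consistently from four suitable directions [Gardner and Kiderlen (2007)]. Practical methods fill in invisible edges from a prior model; see Bubba et al. (2019), Afkham, Dong and Hansen (2023) and Karvonen et al. (2023). These works do not determine the attainable accuracy.

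Minimax results for images with edges concern complete data. Candès and Donoho (2002) estimate the whole image. Goldenshluger and Spokoiny (2004), whose paper is our starting point, estimate a convex planar edge by locating the cusp that its tangent lines produce in the data. They bound the Hausdorff risk by $O\big((\sigma^2\ln\frac1\sigma)^{2/5}\big)$, where $\sigma$ is the noise level. How much of this accuracy is due to the cusp? What remains when no tangent line is observed?

We show that for piecewise polynomial images this bound survives without tangent lines. It holds for every open set of lines covering the field of view, and for non-convex edges with an unknown number of components. In general, invisible edges of smoothness $\beta>1$ have minimax Hausdorff rate $(\sigma^2\ln\frac1\sigma)^{\beta/(2\beta+d-1)}$. For $\beta\le2$ we find the exact constant. The risk is the same as if the edge were observed directly in white noise of level $\sigma/\sqrt I$, where
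$$I=\min_{p\in\Gamma}\ (\text{jump at }p)^2\int_{\text{observed lines through }p}\frac{d\omega}{|\omega\cdot\nu(p)|},$$
$\omega$ is the direction of the line and $\nu(p)$ is the normal. Visibility only makes this integral diverge logarithmically. The proofs rest on a uniqueness theorem, valid for all piecewise polynomial images with pieces of finite perimeter, and on a Lipschitz stability estimate.

Several ideas are borrowed. The uniqueness proof starts from a moment argument of the kind used by Strichartz (1982) and from the mechanism of the converse of Abel's theorem [Griffiths (1976), Henkin and Passare (1999)]. These show that an undetected edge is locally algebraic; the additional step is a global argument excluding algebraic edges. Our pilot estimator is that of Yatracos (1985). Probe functionals are used by Goldenshluger and Spokoiny (2004), and their zero crossings by Goldenshluger, Tsybakov and Zeevi (2006). The link between exact sup-norm constants and optimal recovery comes from Korostelev (1993) and Donoho (1994).

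Section 2 introduces the model and two lemmas, and Section 3 defines the estimators. The main results are in Section 4. Examples and remarks follow in Sections 5 and 6, and all proofs are in the Appendix.

## 2 Problem formulation and preliminaries

**The observation model.** Let $B$ be the closed unit ball of $\mathbb R^d$, and put $m=d-1$. Write $\ell_{p,\omega}$ for the line through $p$ with direction $\omega$. Lines carry the measure $d\ell=dz\,d\omega$, where $\omega$ ranges over a hemisphere and $z\in\omega^\perp$. Let $\mathcal Rf(\ell)$ be the integral of $f$ over $\ell$. The adjoint is $\mathcal R^*v(p)=\int v(\ell_{p,\omega})\,d\omega$, and $\|\mathcal Rf\|_1\le C\|f\|_1$.

Throughout, *$\mathcal L$ is an open set of lines such that every point of $B$ lies on a line of $\mathcal L$.* We observe
$$Y(d\ell)=\mathcal Rf(\ell)\,d\ell+\sigma W(d\ell),\qquad \ell\in\mathcal L,\tag{1}$$
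where $W$ is Gaussian white noise.

A *frame* is a pair $(p,\nu)\in B\times S^{d-1}$. It defines coordinates $(x,y)\in\mathbb R^m\times\mathbb R$ with origin $p$ and $y$-axis along $\nu$. The line $y\mapsto(x+ty,y)$ is denoted by $(x,t)$, and $t\in\mathbb R^m$ is its *slope*. With $\langle t\rangle=(1+|t|^2)^{1/2}$,
$$d\omega=\frac{dt}{\langle t\rangle^{d}},\qquad d\ell=\frac{dx\,dt}{\langle t\rangle^{d+1}},\qquad \mathcal Rf=\langle t\rangle Xf,\qquad Xf(x,t):=\int f(x+ty,y)\,dy.\tag{2}$$

**Functional class.** Fix $\beta>1$, an integer $n\ge0$, and $r,M>0$. The class $\mathcal F$ consists of the images satisfying the following conditions.

(A) $f=\sum_{j=1}^Nc_j\mathbf 1_{G_j}$ for some $N\ge1$, where the $G_j$ are the domains enclosed by disjoint compact connected $C^1$ hypersurfaces $\Gamma_j\subset B$. Each $c_j$ is a polynomial of degree at most $n$, with $|c_j|\le M$ on $B$ and $|c_j|\ge r$ on $\Gamma_j$.

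(B) Let $\Gamma=\bigcup\Gamma_j$ be the edge, and $\nu(p)$ its outer unit normal. In each frame $(p,\nu(p))$, $p\in\Gamma$, the part of $\Gamma$ in $\{|x|<r,|y|<r\}$ is the graph over $\{|x|<r\}$ of a function of $C^\beta$ norm at most $M$.

For integer $\beta$, $C^\beta$ means that the derivatives of order $\beta-1$ are Lipschitz. The domains $G_j$ may be nested. For $\beta\le2$, the subclass $\mathcal F_L$ is defined by

(C) $|\nu(p)-\nu(p')|\le L|p-p'|^{\beta-1}$ for all $p,p'\in\Gamma$ with $|p-p'|\le r$.

For $\beta=2$ this bounds the principal curvatures by $L$.

Put $\mathcal N(f)=\{(p,\nu(p)):p\in\Gamma\}$, and let $d_H$ be the Hausdorff distance. We use three standard consequences of the Arzelà–Ascoli theorem and of the entropy bound for Hölder balls [van der Vaart and Wellner (1996), Section 2.7].

(i) Every sequence in $\mathcal F$ has a subsequence along which $N$ is constant and, after relabelling, the $c_j$ converge and the $\Gamma_j$ converge in $C^1$. The images then converge in $\mathbb L_1$ to an image satisfying (A). Such an image determines its $\Gamma_j$ and $c_j$.

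(ii) Hence $f\mapsto\mathcal N(f)$ is uniformly continuous on $\mathcal F$, from the $\mathbb L_1$ distance to $d_H$.

(iii) $\mathcal F$ has an $s$-net in $\mathbb L_1$ with at most $\exp(Cs^{-m/\beta})$ elements, $0<s<1$.

**Information.** Define
$$J(p,\nu)=\int_{\ell_{p,\omega}\in\mathcal L}\frac{d\omega}{|\omega\cdot\nu|}=\int_{(0,t)\in\mathcal L}\frac{dt}{\langle t\rangle^{m}},\qquad I(f)=\min_j\min_{p\in\Gamma_j}c_j(p)^2J(p,\nu(p)).\tag{3}$$
The function $J$ is lower semicontinuous with values in $(0,\infty]$. It is infinite at $(p,\nu(p))$ if $\mathcal L$ contains a line tangent to $\Gamma$ at $p$. We call $p\in\Gamma$ *invisible* if the closure $\overline{\mathcal L}$ contains no such line. Then $J(p,\nu(p))$ is finite.

**Measures annihilated by the transform.** The first lemma covers both differences of images and their infinitesimal variations.

**Lemma 1** *Let $g$ be a finite sum $\sum c_j\mathbf 1_{E_j}$, with polynomials $c_j$ and sets $E_j\subset B$ of finite perimeter. Let $\Gamma\subset B$ be a compact $C^1$ hypersurface without boundary, possibly empty, with surface measure $dS$, and let $\lambda\in\mathbb L_\infty(\Gamma)$. Put $\mu=g+\lambda\,dS$. If $\int\mathcal R^*v\,d\mu=0$ for all $v\in C_c(\mathcal L)$, then $g=0$ and $\lambda=0$ almost everywhere.*

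**The probe functional.** Fix a small $\epsilon>0$. Constants denoted by $C_0$ do not depend on $\epsilon$ or on the kernel $K$ below. Other constants may.

Given a frame, let $T$ be the set of slopes $|t|\le1/\epsilon$ such that every line of slope $t$ meeting the closed $\epsilon$-ball about $p$ belongs to $\mathcal L$. Put $J_\epsilon(p,\nu)=\int_T\langle t\rangle^{-m}dt$. By Fatou's lemma,
$$\liminf_i J_{\epsilon_i}(p_i,\nu_i)\ge J(p,\nu)\quad\text{if }\epsilon_i\to0,\ (p_i,\nu_i)\to(p,\nu).\tag{4}$$
By compactness, $J_\epsilon$ is therefore bounded away from zero for small $\epsilon$.

Say that a frame *fits* $f$ if it is within $\epsilon^2\delta$ of $\mathcal N(f)$. By (B) we can choose $\delta=\delta(\epsilon)\le\epsilon/6$ so that, in any frame that fits $f\in\mathcal F$, on the cylinder $Z^+=\{|x|<3\delta,|y|<3\delta\}$,
$$f=a+c\,\mathbf 1\{y<u(x)\},\qquad|\nabla u|\le\epsilon^2,\quad|u|\le5\epsilon^2\delta,\quad\|u\|_{C^\beta}\le C_0.\tag{5}$$
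Here $a$ and $c$ are polynomials, and $|c|\ge r/2$ on $Z^+$. Let $Z=\{|x|\le\delta,|y|\le10\epsilon^2\delta\}$. For $q=(x_0,y_0)\in Z$, the *template* $f_q$ equals $a+c\,\mathbf 1\{y<y_0\}$ on $Z^+$ and equals $f$ elsewhere.

Let $K$ be a smooth kernel on $\mathbb R^m$, supported in $\{|x|\le D\}$, which reproduces polynomials of degree less than $\beta$. Put $K_h=h^{-m}K(\cdot/h)$. The *probe functional* is
$$\Lambda_q(g)=\frac1{J_\epsilon}\int_T\!\int K_h(x+ty_0-x_0)\,Xg(x,t)\,\frac{dx\,dt}{\langle t\rangle^m}=\int v_q\,\mathcal Rg\,d\ell,$$
where, by (2),
$$v_q=J_\epsilon^{-1}\langle t\rangle\mathbf 1_T(t)K_h(x+ty_0-x_0),\qquad\|v_q\|_2^2=h^{-m}\|K\|_2^2/J_\epsilon.\tag{6}$$
For small $h$ it involves only lines of $\mathcal L$.

For $\beta\le2$, let $\Sigma_D$ be the set of functions $\phi$ on $\{|x|\le D\}$ with $|\nabla\phi(x)-\nabla\phi(x')|\le|x-x'|^{\beta-1}$. Put $b(K)=\sup_{\phi\in\Sigma_D}|\int K\phi-\phi(0)|$.

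**Lemma 2** *Let the frame $(p,\nu)$ fit both $f\in\mathcal F$ and $\tilde f\in\mathcal F$. For small $h$ and every $q=(x_0,y_0)\in Z$ there is $\gamma$ with $|\gamma-1|\le C_0\epsilon$ such that*
$$\big|\Lambda_q(f-\tilde f_q)-\gamma\,c(p)\,(u(x_0)-y_0)\big|\le C_1h^\beta+C_2\|f-\tilde f\|_1.$$
*If $f\in\mathcal F_L$, one can take $C_1=(1+C_0\epsilon)|c(p)|\,L\,b(K)$.*

Thus the probe measures the distance from $q$ to the edge. An $\mathbb L_1$ approximation of $f$ suffices to remove all other edges crossed by the same lines.

## 3 Estimation procedure

Put
$$\varphi_\sigma=\sigma^{2\beta/(2\beta+m)},\qquad\psi_\sigma=\big(\sigma^2\ln\tfrac1\sigma\big)^{\beta/(2\beta+m)}.$$
Choose a $\varphi_\sigma$-net $\{f_i\}\subset\mathcal F$ as in (iii), and let $v_{jk}=\operatorname{sign}(\mathcal Rf_j-\mathcal Rf_k)$. The pilot estimator $\tilde f$ is the element $f_i$ minimizing
$$\max_{j,k}\Big|\int_{\mathcal L}v_{jk}\,dY-\int_{\mathcal L}v_{jk}\,\mathcal Rf_i\,d\ell\Big|.\tag{7}$$

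In a frame that fits $\tilde f$, take a continuous version of
$$\hat S(q)=\int v_q\,dY-\Lambda_q(\tilde f_q),\qquad q\in Z.$$
Put $\delta_1=\epsilon^2\delta/2$ and fix a finite $\delta_1$-net of frames. A frame of this net is *active* if it is within $\delta_1$ of $\mathcal N(\tilde f)$. The edge estimator is
$$\hat\Gamma=\bigcup_{\text{active frames}}\{q\in Z:\hat S(q)=0\}.$$
If this set is empty, we use the edge of $\tilde f$.

For pointwise estimation, fix any frame, and let $\mathcal F_{p,\nu}$ consist of those $f\in\mathcal F$ for which it is within $\delta_1$ of $\mathcal N(f)$. The position $u(0)$ of the edge on the axis is estimated by the lowest zero $\hat u$ of $y\mapsto\hat S(0,y)$. We put $\hat u=0$ if this is undefined.

The exact constant requires a specific tuning. For $\beta\le2$ let
$$A=\sup\{\phi(0):\phi\in\Sigma_\infty\text{ has compact support},\ \|\phi\|_2\le1\},\qquad\varkappa=\frac{4m}{2\beta+m}.$$
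We show in the Appendix that $A<\infty$ and that some kernel satisfies
$$b(K)+\|K\|_2\le(1+\epsilon)A.\tag{8}$$
In each active frame let $\tilde c$ be the jump polynomial of $\tilde f$ in (5), and let $\hat c$ be $|\tilde c(p)|$ rounded up to a multiple of $\epsilon$. Define the bandwidth in this frame by
$$\hat c^{\,2}J_\epsilon(p,\nu)\,L^2h^{2\beta+m}=\varkappa\,\sigma^2\ln\tfrac1\sigma.\tag{9}$$

## 4 Theoretical properties

**Identifiability and stability.** We begin with the deterministic result.

**Theorem 1** *(a) A piecewise polynomial function $g$ as in Lemma 1 is determined, among all such functions, by the restriction of $\mathcal Rg$ to $\mathcal L$.*

*(b) There is a constant $C$ such that for all $f,f'\in\mathcal F$, with edges $\Gamma,\Gamma'$,*
$$\|f-f'\|_1\le C\|\mathcal R(f-f')\|_{\mathbb L_1(\mathcal L)},\qquad d_H(\Gamma,\Gamma')\le C\|\mathcal R(f-f')\|_{\mathbb L_\infty(\mathcal L)}.$$

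**Bounds on the risk.** The next two theorems give the minimax rates.

**Theorem 2** *Fix a small $\epsilon$ and a kernel $K$. Use $h=\varphi_\sigma^{1/\beta}$ for $\hat u$ and $h=\psi_\sigma^{1/\beta}$ for $\hat\Gamma$. Then, for small $\sigma$,*
$$\sup_{\mathcal F}\mathbb E\|\tilde f-f\|_1\le C\varphi_\sigma,\qquad\sup_{\mathcal F_{p,\nu}}\mathbb E|\hat u-u(0)|\le C\varphi_\sigma,\qquad\sup_{\mathcal F}\mathbb E\,d_H(\hat\Gamma,\Gamma)\le C\psi_\sigma.$$

A *reference image* is an image $f_0$ of the form (A) whose edge is $C^\infty$ and lies in the interior of $B$. In statements about a reference image we assume that $r$ and $1/M$ are below thresholds depending only on $f_0$, $\beta$ and $L$. Write $U_\eta=\{f:\|f-f_0\|_1\le\eta\}$.

**Theorem 3** *Let $p$ be an invisible point of the edge of a reference image $f_0$, let $\nu=\nu(p)$, and let $\eta>0$. For small $\sigma$ and arbitrary estimators, the three maximal risks in Theorem 2 are at least $\varphi_\sigma/C$, $\varphi_\sigma/C$ and $\psi_\sigma/C$, respectively. This remains true when the suprema are restricted to $U_\eta$.*

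**Exact asymptotics of the Hausdorff risk.** Put
$$C^*(f)=A\,L^{m/(2\beta+m)}\left(\frac{4m}{(2\beta+m)\,I(f)}\right)^{\beta/(2\beta+m)}.$$

**Theorem 4** *Let $1<\beta\le2$.*

*(a) Let $\hat\Gamma$ be tuned by (8) and (9), with $\epsilon=\epsilon_\sigma\to0$ sufficiently slowly. Then for every $f_0\in\mathcal F_L$,*
$$\lim_{\eta\to0}\ \limsup_{\sigma\to0}\ \sup_{f\in\mathcal F_L\cap U_\eta}\psi_\sigma^{-1}\,\mathbb E\,d_H(\hat\Gamma,\Gamma)\le C^*(f_0).$$

*(b) Let $f_0$ be a reference image; if $\beta=2$, assume that its principal curvatures are less than $L$ in modulus. Suppose that the minimum in (3) is attained at an invisible point $p$, and that almost no line through $p$ belongs to $\partial\mathcal L$. Then for every $\eta>0$,*
$$\liminf_{\sigma\to0}\ \inf_{\check\Gamma}\ \sup_{f\in\mathcal F_L\cap U_\eta}\psi_\sigma^{-1}\,\mathbb E\,d_H(\check\Gamma,\Gamma)\ge C^*(f_0),$$
*where the infimum is over all estimators.*

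The estimator in (a) does not depend on $f_0$. It uses no knowledge of the number of components or of the intensities beyond the bounds defining the class.

**The role of the intensity model.** Some rigidity of the intensities is necessary. An unknown background with only finitely many bounded derivatives destroys every polynomial rate.

**Theorem 5** *Let $\mathcal F$ contain a reference image with an invisible point. Replace $f$ in (1) by $f+e$, where $e$ is unknown, smooth and supported in $B$, with $\|e\|_{C^k}\le1$. For every $k$ and every $s>0$, the minimax Hausdorff risk for the edge of $f\in\mathcal F$ exceeds $\sigma^s$ for small $\sigma$.*

## 5 Examples

In the first three examples $f=c\mathbf 1_G$ with $c$ constant.

*Limited angle in the plane.* Observe the lines making an angle less than $\alpha<\pi/2$ with the vertical. The integral $J$ is smallest when the normal is vertical, and every closed edge has such a point. Hence $I(f)=2c^2\operatorname{artanh}(\sin\alpha)$ for every shape. For $\beta=2$, the local minimax risk is asymptotic to
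$$A\,L^{1/5}\left(\frac{2\sigma^2\ln(1/\sigma)}{5c^2\operatorname{artanh}(\sin\alpha)}\right)^{2/5}.$$
For small $\alpha$ we have $I(f)\approx2c^2\alpha$, which is simply proportional to the amount of data.

*Interior data.* Observe the lines meeting an open disc of radius $a$, and let $G$ be a concentric disc of radius $R\in(a,1)$. The whole edge is invisible and lies outside the region of interest. Theorem 4 applies with $I(f)=c^2\ln\frac{R+a}{R-a}$.

*A cone of directions in $\mathbb R^3$.* For a circular cone of half-angle $\alpha<\pi/2$, every shape has $I(f)=2\pi c^2\ln(1/\cos\alpha)$.

*The covering condition is sharp.* Let $\mathcal L$ consist of the non-horizontal lines crossing $(-\frac12,\frac12)\times\{0\}$. This open set covers the unit disc except for two segments. Each of its lines cuts chords of equal length from the upper and lower halves of the annulus $\{\frac12<|p|<1\}$. Thus Theorem 1(a) can fail when only a null set is left uncovered.

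## 6 Concluding remarks

1. With complete planar data and bounded curvature, the lower bound of Goldenshluger and Spokoiny (2004) is $\sigma^{4/5}(\ln\frac1\sigma)^{-2/5}$, already for indicator functions. By Theorem 2, passing to any open covering set of lines costs at most a power of a logarithm.

2. Theorems 2 and 5 delimit the statistical meaning of visibility. The position of an invisible edge is carried by the smooth part of the data. A freely varying smooth background can imitate this part, whereas polynomial intensities cannot.

3. The results are asymptotic. The constant in Theorem 1 comes from a compactness argument. It does not enter $C^*$, but it affects how small $\sigma$ must be. The pilot estimator searches a large net, and we make no claim of computational efficiency.

4. Theorem 1(a) allows corners and junctions, but the stability and risk bounds do not. For $d\ge3$, the lines meeting a source curve do not form an open set, so cone-beam data are not covered.

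## Appendix

### Proof of Lemma 1

The common real zeros of polynomials with no common factor form a set of codimension at least two. In particular:

(Z) If $P$ is irreducible, any polynomial vanishing on a subset of $\{P=0\}$ of positive $m$-dimensional Hausdorff measure is divisible by $P$.

We also use two facts from Ambrosio, Fusco and Pallara (2000, Chapter 3). Almost every line of a given direction meets a bounded set of finite perimeter in finitely many intervals, up to a null set. The gradient of a BV function does not charge sets of zero $m$-dimensional measure.

*Step 1: a rational function attached to a strip.* A *strip* of direction $\omega$ is a set $V\times\mathbb R$ in the frame $(0,\omega)$, where $V$ is an open ball and the lines $(x,0)$, $x\in\overline V$, belong to $\mathcal L$. Every point of $B$ has a neighbourhood contained in a strip of direction $\omega$ for all $\omega$ in an open set.

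Fix a strip and $\phi\in C_c^\infty(V)$. Test $\mu$ with $v=\phi(x)\chi(t)\langle t\rangle^d$, where $\chi$ is supported near zero. By (2), the smooth function $t\mapsto\int\phi(x-ty)\,d\mu$ vanishes near zero. Differentiating at $t=0$ gives
$$\int y^k\partial^\alpha\phi(x)\,d\mu=0,\qquad|\alpha|=k.$$
Hence the projection of $y^k\mu$ on $V$ has a polynomial density, for every $k\ge0$.

By Sard's theorem, the points of $\Gamma$ with $\nu\cdot\omega=0$ project to a null set. So for almost every $x$ this density is the $k$th moment of
$$\mu_x=g(x,y)\,dy+\sum_{y:(x,y)\in\Gamma}\frac{\lambda}{|\nu\cdot\omega|}\,\delta_y,$$
and the sum is finite.

Choose $l\ge0$ such that $\partial_y^l\mu_x$ has finite support for almost every $x$. Then
$$Q_x(z)=\langle\partial_y^l\mu_x,(z-y)^{-1}\rangle=\sum_{k\ge0}s_k(x)z^{-k-1}\qquad(|z|>1)$$
is rational in $z$, with poles in $[-1,1]$, and the $s_k$ are polynomials.

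For some $k_0$, the denominator of $Q_x$ has degree at most $k_0$ on a non-null set of $x$. There the matrix $(s_{i+j}(x))_{i\ge0,\,0\le j\le k_0}$ has dependent columns. Its maximal minors are polynomials, so they vanish identically. Thus there are polynomials $a_j(x)$, not all zero, with $\sum_ja_js_{i+j}=0$ for all $i$. The product of the series with $\sum_ja_j(x)z^j$ is then a polynomial in $(x,z)$. Therefore $Q_x=Q(x,\cdot)$ almost everywhere, for a single real rational function $Q$.

Let $P_i$ be the distinct real irreducible factors of the reduced denominator of $Q$ that have degree $d_i\ge1$ in $z$. For almost every $x$, the roots of the $P_i(x,\cdot)$ are simple, are different for different $i$, and are exactly the poles of $Q_x$. By the formula for residues, the residue at a root $y$ of $P_i(x,\cdot)$ is $\rho_i(x,y)$, where $\rho_i$ is one rational function whose denominator is not divisible by $P_i$.

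The roots lie in $[-1,1]$ for almost every $x$. Hence every coefficient of $P_i(x,\cdot)$ is bounded in modulus by a multiple of the leading one, and by continuity this holds throughout $V$. Let $V_i$ be the set of $x\in V$ with $P_i(x,\cdot)\not\equiv0$. On $V_i$ there are thus $d_i$ roots, continuous in $x$ and lying in $[-1,1]$. The coefficients of $P_i$ have no common factor, so $V\setminus V_i$ has codimension at least two and $V_i$ is connected.

*Step 2: $g=0$.* Suppose not. We may assume that the $E_j$ are disjoint and non-null, and that all $c_j\ne0$. Let $k$ be their maximal degree, and put
$$g_\omega=\sum_j(\partial_\omega^kc_j)\mathbf 1_{E_j}.$$
This is a finitely valued BV function which depends on $\omega$ as a homogeneous polynomial.

In a strip of direction $\omega$, apply Step 1 with $l=k+1$. The residues of $Q_x$ are the jumps of $g_\omega(x,\cdot)$, since point masses and jumps of lower derivatives contribute only terms of higher order. The residues therefore take finitely many values. By (Z), each $\rho_i$ is congruent modulo $P_i$ to a constant $e_i$. Consequently, almost everywhere in the strip,
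$$g_\omega=\sum_ie_iN_i,\tag{10}$$
where $N_i(x,y)$ counts the roots of $P_i(x,\cdot)$ below $y$, with multiplicity. The function $N_i$ is bounded and locally constant off $\{P_i=0\}$. So it is locally BV, and its gradient is carried by that set.

For an irreducible polynomial $P$, consider the vector measure on $\mathbb R^d$
$$\Theta_\omega=\mathbf 1_{\{P=0\}}\nabla g_\omega.$$
By (10) and (Z), in a strip of direction $\omega$ it equals $e_i\nabla N_i$ if $P$ is proportional to $P_i$, and it is zero if there is no such $i$. In both cases its curl vanishes in the strip.

Thus, near each point of $B$, the curl of $\Theta_\omega$ vanishes for an open set of directions $\omega$. By polynomial dependence it vanishes there for all $\omega$. Outside $B$ we have $\Theta_\omega=0$. Hence $\Theta_\omega=\nabla\Phi$ on $\mathbb R^d$, where $\Phi$ is constant on the connected set $\mathbb R^d\setminus B$.

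Now fix a strip of direction $\omega$ and take $P=P_i$. Then $\Phi-e_iN_i$ is constant in the strip. Since $N_i=0$ for $y<-1$ and $N_i=d_i$ for $y>1$, we get $e_i=0$. So $g_\omega=0$ in every strip of direction $\omega$. Polynomial dependence again gives $g_\omega=0$ on $B$ for all $\omega$, which contradicts the choice of $k$.

*Step 3: $\lambda=0$.* Let $p\in\Gamma$. By Sard's theorem, applied to $p'\mapsto(p'-p)/|p'-p|$ on $\Gamma\setminus\{p\}$, almost every line through $p$ is everywhere transversal to $\Gamma$. So $p$ lies in a strip where $\Gamma$ consists of finitely many graphs over $V$ with separated ranges. Call them sheets, and apply Step 1 with $l=0$.

For almost every $x$, the roots of $P_i(x,\cdot)$ lie on $d_i$ different sheets. By continuity and the connectedness of $V_i$, these sheets do not depend on $x$. Thus each sheet is of one of two types. Either $\lambda=0$ almost everywhere on it, or it lies in $\{P=0\}$ for some $P=P_i$, and $\lambda=\rho_i|\nu\cdot\omega|\neq0$ almost everywhere.

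In the second case $\nabla P$ is almost everywhere a non-zero multiple of the outer normal $\nu$. Therefore
$$\lambda=F\;\nu\cdot\nabla P,\qquad F=\operatorname{sign}(\nu\cdot\omega)\,\frac{\rho_i\,\partial_\omega P}{|\nabla P|^2}.\tag{11}$$
The sign is constant on the sheet, so $F$ is a rational function.

By (Z), overlapping sheets from any two strips have the same type. In the second case they have the same $P$, after normalization, and the same $F$ modulo $P$. These data are therefore constant along each connected component of $\Gamma$.

Suppose that a component is of the second type. In a strip meeting it, its lowest and highest sheets have the same $P_i$ and $\rho_i$, but opposite signs of $\nu\cdot\omega$. Then (11) gives $F\equiv-F$ modulo $P$. So $\lambda=0$ on this component, a contradiction. ■

### Proof of Lemma 2

Write
$$f-\tilde f_q=c\,\big(\mathbf 1\{y<u(x)\}-\mathbf 1\{y<y_0\}\big)\mathbf 1_{Z^+}+\theta.$$
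On the parts of $Z^+$ where $y>\delta$ and $y<-\delta$, the function $f-\tilde f$ equals the polynomials $a-\tilde a$ and $a-\tilde a+c-\tilde c$, respectively. Equivalence of norms on polynomials gives $|\theta|\le C\|f-\tilde f\|_1$ on $Z^+$. Outside $Z^+$ we have $\theta=f-\tilde f$.

The functional $\Lambda_q$ is integration against
$$k_q(x,y)=J_\epsilon^{-1}\int_TK_h\big(x-x_0-t(y-y_0)\big)\langle t\rangle^{-m}dt.$$
We have $\int_{Z^+}|k_q|\le C$ and $|k_q|\le C|y-y_0|^{-m}$. For small $h$, any point outside $Z^+$ with $k_q\neq0$ satisfies $|y-y_0|\ge\epsilon\delta$. Hence $|\Lambda_q(\theta)|\le C_2\|f-\tilde f\|_1$.

Let $|x|\le\delta/2$ and $t\in T$. By (5), $|t||\nabla u|\le\epsilon$. The line of slope $t$ through $(x_0+x,y_0)$ therefore crosses the graph of $u$ exactly once in $Z^+$, at height $y_0+s$, where
$$y_0+s=u(x_0+x+ts),\qquad|s|\le15\epsilon^2\delta.$$
The first term of $f-\tilde f_q$ thus contributes
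$$\frac1{J_\epsilon}\int_T\!\int K_h(x)H_t(x)\,\frac{dx\,dt}{\langle t\rangle^m},\qquad H_t(x)=\int_0^{s(x,t)}c(x_0+x+ts',y_0+s')\,ds'.$$

Up to a factor within $C_0\epsilon$ of one, $H_t(0)$ equals $c(p)(u(x_0)-y_0)$. By the implicit function theorem, $\|H_t\|_{C^\beta}\le C$. So $|\int K_hH_t-H_t(0)|\le C_1h^\beta$, and averaging over $t$ proves the first claim.

Under (C), the $(\beta-1)$-Hölder constant of $\nabla u$ is at most $(1+C_0\epsilon)L$. We have
$$\nabla_xs=\frac{\nabla u}{1-t\cdot\nabla u}(x_0+x+ts).$$
The maps $x\mapsto x+ts$ and $\xi\mapsto\xi/(1-t\cdot\xi)$, $|\xi|\le\epsilon^2$, have Lipschitz constants at most $1+C_0\epsilon$. So $\nabla_xs$ also has Hölder constant at most $(1+C_0\epsilon)L$.

Finally, $\nabla H_t=c\,\nabla_xs+\int_0^s\nabla_xc\,ds'$, where $|s|+|\nabla_xs|\le C_0\epsilon$ and the derivatives of $c$ are bounded. The Hölder constant of $\nabla H_t$ is therefore at most $(1+C_0\epsilon)|c(p)|L$. Rescaling and the definition of $b(K)$ give the stated $C_1$. ■

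### Proof of Theorem 1

Part (a) is Lemma 1 with $\lambda=0$, applied to a difference.

Suppose that the first inequality in (b) fails. Then there are $g_i=f_i-f_i'$, with $f_i,f_i'\in\mathcal F$ and $\eta_i=\|g_i\|_1>0$, such that $\|\mathcal Rg_i\|_{\mathbb L_1(\mathcal L)}=o(\eta_i)$. Pass to a subsequence along which $f_i$ and $f_i'$ converge as in (i). By (a) they have the same limit $f$, with edge $\Gamma$. Match the components and split $g_i=g_i^0+g_i^1$, where
$$g_i^0=\sum_j(c_{ij}-c_{ij}')\mathbf 1_{G_{ij}'},\qquad g_i^1=\sum_jc_{ij}(\mathbf 1_{G_{ij}}-\mathbf 1_{G_{ij}'}).$$
For large $i$, the function $g_i$ is a polynomial on fixed balls on either side of $\Gamma_j$. Hence $\Delta_i:=\max_j\sup_B|c_{ij}-c_{ij}'|\le C\eta_i$.

*A local inequality.* At a point of $\Gamma_j$ take a frame whose axis belongs to $\mathcal L$ and is not tangent there. Choose $\rho$, then $\rho'$, then $\tau$, so small that the following hold for large $i$:

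- In $\{|x|<2\rho',|y|<4\rho\}$ the two edges are graphs of functions $u_i,u_i'$ bounded by $\rho/4$, and $|c_{ij}|\ge r/2$.
- $\tau|\nabla u_i|\le\frac12$, $\tau|\nabla u_i'|\le\frac12$ and $2\tau\rho\le\rho'$.
- All lines of slope $|t|\le\tau$ through $\{|x|<\rho',|y|<\rho\}$ belong to $\mathcal L$.

Let $p=(x,u_i(x))$ with $|x|<\rho'$. On the segment $p+s(t,1)$, $|s|\le2\rho$, the function $g_i^1$ equals $\pm c_{ij}$ between $s=0$ and the crossing $s^*$ of the second graph, and it vanishes elsewhere. The sign does not depend on $t$, and $\frac23|u_i-u_i'|(x)\le|s^*|\le\rho$.

Let $\chi$ be a smooth probability density supported in $\{|t|<\tau\}$. Let $\zeta$ be a smooth cutoff, equal to one on $[-\rho,\rho]$ and supported in $(-2\rho,2\rho)$. Integrate the identity $\zeta g_i^1=g_i-\zeta g_i^0-(1-\zeta)g_i$ along these lines, with $\zeta=\zeta(s)$, and average with $\chi$. This gives
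$$\frac r3|u_i-u_i'|(x)\le e_i(x)+C\Delta_i+\sup_{p\in B}\Big|\int g_i(p+q)\,\kappa(q)\,dq\Big|,\tag{12}$$
where
$$e_i(x)=\int\chi(t)\,|Xg_i(x-tu_i(x),t)|\,dt,\qquad\kappa(x,y)=|y|^{-m}\chi(x/y)(1-\zeta(y)).$$
The kernel $\kappa$ is bounded and continuous. The maps $x\mapsto x-tu_i(x)$ are uniformly bi-Lipschitz, so $\int_{|x|<\rho'}e_i=o(\eta_i)$. Finitely many of the cylinders $\{|x|<\rho',|y|<\rho\}$ cover $\Gamma$, and they cover the support of $g_i^1$ for large $i$.

*Passage to the limit.* Along a subsequence, $(c_{ij}-c'_{ij})/\eta_i\to\dot c_j$, and $g_i^1/\eta_i$ converges weakly to a measure on $\Gamma$. By (12), $|u_i-u_i'|/\eta_i$ is at most a constant plus a term tending to zero in $\mathbb L_1$. The limit measure is therefore $\lambda\,dS$ with $\lambda$ bounded.

Thus $g_i/\eta_i$ converges weakly to $\mu=\sum\dot c_j\mathbf 1_{G_j}+\lambda\,dS$. For $v\in C_c(\mathcal L)$,
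$$\int\mathcal R^*v\,d\mu=\lim\eta_i^{-1}\int v\,\mathcal Rg_i\,d\ell=0.$$
Lemma 1 gives $\lambda=0$ and $\sum\dot c_j\mathbf 1_{G_j}=0$. Comparing the two sides of each $\Gamma_j$ gives $\dot c_j=0$, so $\Delta_i=o(\eta_i)$.

The translates of $\kappa$ are equicontinuous on bounded sets and $\mu=0$. So the last term of (12) is also $o(\eta_i)$. Integrating (12) over the finite cover yields $\|g_i\|_1=o(\eta_i)$, a contradiction.

Suppose finally that the second inequality fails along a sequence. Since $d_H\le2$, we have $\eta_i':=\|\mathcal Rg_i\|_{\mathbb L_\infty(\mathcal L)}\to0$. The first inequality gives $\eta_i\le C\eta_i'$. Along a subsequence (12) applies, and its right side is at most $C\eta_i'$ almost everywhere. Hence the edges are within $C\eta_i'$ of each other, again a contradiction. ■

### Proof of Theorem 2

Let $f_*$ be an element of the net within $\varphi_\sigma$ of $f$. Use the test function $v_{jk}$ associated with $\tilde f$ and $f_*$. Since $\tilde f$ minimizes (7), the norm $\|\mathcal R(\tilde f-f_*)\|_{\mathbb L_1(\mathcal L)}$ is at most twice the value of (7) at $f_*$. Theorem 1 gives
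$$\|\tilde f-f\|_1\le C\varphi_\sigma+C\sigma\max_{j,k}\Big|\int_{\mathcal L} v_{jk}\,dW\Big|.$$
These Gaussian variables have bounded variances. The logarithm of their number is at most $C\varphi_\sigma^{-m/\beta}=C\varphi_\sigma^2/\sigma^2$. Hence
$$\mathbb P\{\|\tilde f-f\|_1>C_3\varphi_\sigma\}\le\exp(-\varphi_\sigma^2/\sigma^2),\tag{13}$$
which proves the first bound.

In a fixed frame put $\xi(q)=\|v_q\|_2^{-1}\int v_q\,dW$. This Gaussian field has unit variance, and $\mathbb E|\xi(q)-\xi(q')|^2\le C|q-q'|^2/h^2$. By Dudley's bound, the expected supremum of $|\xi|$ over a ball of radius $h$ is bounded. Gaussian concentration [van der Vaart and Wellner (1996), Appendix A.2] and a union bound show that, for a set $E\subset Z$ covered by $k$ such balls,
$$\mathbb P\Big\{\sup_E|\xi|>\sqrt{2\ln k}+C+z\Big\}\le2e^{-z^2/2},\qquad z>0.\tag{14}$$

Consider the event that $\|\tilde f-f\|_1\le C_3\varphi_\sigma$ and that $\sup_Z|\xi|\le\ln\frac1\sigma$ in all the finitely many frames. By (13) and (14), its complement has probability $O(\sigma^2)$. The losses are bounded, so the complement is negligible.

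On this event, (ii) gives $d_H(\mathcal N(f),\mathcal N(\tilde f))\le\delta_1$ for small $\sigma$. Every active frame then fits both images, and every point of $\Gamma$ lies in the cylinder $Z$ of an active frame. By Lemma 2,
$$\big|\hat S(q)-\gamma c(p)(u(x_0)-y_0)\big|\le C_1h^\beta+C\varphi_\sigma+\sigma\|v_q\|_2|\xi(q)|.$$
Since $\beta>1$, the right side is $o(h)$. So $\hat S$ has opposite signs on the top and bottom of $Z$, and each vertical segment of $Z$ contains a zero. Every zero satisfies $|u(x_0)-y_0|\le h$ and
$$|u(x_0)-y_0|\le\frac{1+C_0\epsilon}{|c(p)|}\Big(C_1h^\beta+C\varphi_\sigma+\frac{\sigma\|K\|_2}{\sqrt{h^mJ_\epsilon}}\,|\xi(q)|\Big).\tag{15}$$

The distance $d_H(\hat\Gamma,\Gamma)$ is at most the largest of these errors. The $h$-neighbourhood of $\Gamma$ is covered by $Ch^{-m}$ balls of radius $h$, so (14) and (15) give the third bound.

For the second bound, the same argument applies in the given frame. The zero $(0,\hat u)$ lies in the single ball of radius $h$ about $(0,u(0))$, and we use (14) with $k=1$. ■

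### Proof of Theorem 3

Work in the frame $(p,\nu)$. Near the origin $f_0=a+c\,\mathbf 1\{y<u_0(x)\}$, with $u_0(0)=0$ and $\nabla u_0(0)=0$. Since $p$ is invisible, all lines of $\overline{\mathcal L}$ passing near $p$ have slopes $|t|\le\tau$, for some $\tau\ge1$. Put
$$\bar I=c(p)^2\int_{(0,t)\in\overline{\mathcal L}}\langle t\rangle^{-m}dt<\infty.$$

Let $T_\rho$ be the set of slopes of the lines of $\overline{\mathcal L}$ that meet the closed $2\rho$-ball about $p$. As $\rho\downarrow0$, it decreases to the domain of the last integral. Given $\epsilon>0$, fix $\rho$ so small that on this ball
$$\tau|\nabla u_0|\le\epsilon/2,\qquad c^2\int_{T_\rho}\langle t\rangle^{-m}dt\le(1+\epsilon)\bar I.$$

Let $\phi$ be a fixed compactly supported $C^\beta$ function with $\phi(0)>0$ and $\|\phi\|_2\le1$. Put $\phi_k=Lh^\beta\phi((x-x_k)/h)$, where $L=1$ for the present theorem. The $x_k$ are the $N_h\asymp h^{-m}$ points of a grid in $\{|x|\le\rho/2\}$ that contains zero. Its spacing is a multiple of $h$, large enough that the supports are at least $h$ apart.

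For $\theta\in\{-1,1\}^{N_h}$, define $f_\theta$ by replacing $u_0$ with $u_0+\sum\theta_k\phi_k$. These perturbations are bounded in $C^\beta$ and tend to zero in $C^1$. So $f_\theta\in\mathcal F_{p,\nu}\cap U_\eta$ for small $h$.

Let $g_k$ be the change in $f_\theta$ when $\theta_k$ goes from $-1$ to $1$. Suppose that a line of $\mathcal L$ meets the supports of $g_k$ and $g_{k'}$ at $(x,y)$ and $(x',y')$. Then
$$|x-x'|\le\tau|y-y'|\le\epsilon|x-x'|+Ch^\beta,$$
which forces $k=k'$ for small $h$. The functions $\mathcal Rg_k$ are therefore orthogonal on $\mathcal L$.

A line $(x,t)$ meeting the support of $g_k$ crosses the graphs of $u_0\pm\phi_k$ at heights $y_\pm$ with
$$|y_+-y_-|\le2|\phi_k(x+ty_+)|/(1-\epsilon).$$
The substitution $x'=x+ty_+$ has inverse $x=x'-t(u_0+\phi_k)(x')$, whose Jacobian is at most $1+\epsilon$. By (2),
$$z_k^2:=\frac{\|\mathcal Rg_k\|^2_{\mathbb L_2(\mathcal L)}}{4\sigma^2}\le\frac{I'L^2h^{2\beta+m}}{\sigma^2},\qquad I'=\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\bar I.$$
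By sufficiency, this family reduces to independent observations with laws $N(\theta_kz_k,1)$. Give $\theta$ the uniform prior, and let $\Phi$ be the standard normal distribution function.

For $h=\varphi_\sigma^{1/\beta}$ the $z_k$ are bounded, so any guess of $\theta_k$ is wrong with probability bounded below. The bump at zero gives pointwise risk at least $h^\beta/C$. Summing over the disjoint supports of the $g_k$ gives $\mathbb L_1$ risk at least $N_hh^{\beta+m}/C\asymp\varphi_\sigma$.

For the Hausdorff risk, choose $h$ by
$$I'L^2h^{2\beta+m}=(1-\epsilon)\varkappa\,\sigma^2\ln\tfrac1\sigma.$$
Then $z_k^2\le(1-\epsilon+o(1))\,2\ln N_h$. The probability of guessing all of $\theta$ is at most $\prod_k\Phi(z_k)$, which tends to zero. Distinct $\theta$ give edges at distance at least $2Lh^\beta\phi(0)/(1+\epsilon)$, so an error below half this value identifies $\theta$. The maximal risk of any estimator is therefore at least
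$$(1-o(1))\,\frac{\phi(0)}{1+\epsilon}\,L^{m/(2\beta+m)}\Big(\frac{(1-\epsilon)\varkappa}{I'}\Big)^{\beta/(2\beta+m)}\psi_\sigma.\tag{16}$$
■

### Proof of Theorem 4

*Existence of the kernel.* For $D\ge1$, let $A_D$ be the supremum of $\phi(0)$ over $\phi\in\Sigma_D$ with $\|\phi\|_2\le1$. On each unit ball in its domain, such a function is within a constant of an affine function in $C^1$. It is therefore bounded in $C^1$, uniformly in $D$. In particular $A<\infty$.

Multiplication by a cutoff $\chi(x/D)$, with $0\le\chi\le1$ and $\chi(0)=1$, raises the Hölder constant of the gradient by $O(D^{1-\beta})$. Hence $\limsup_{D\to\infty}A_D\le A$.

The functional $\phi\mapsto\phi(0)$ has norm $A_D$ with respect to the maximum of $\|\phi\|_2$ and the Hölder constant of $\nabla\phi$. By the Hahn–Banach theorem it is a sum of two functionals, each bounded by one of these quantities, whose norms add up to at most $A_D$. The first is integration against some $K\in\mathbb L_2$, and so $\|K\|_2+b(K)\le A_D$. Since $b(K)<\infty$, this kernel reproduces affine functions.

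Convolve $K$ with a narrow, even, smooth probability density, and enlarge $D$ accordingly. This does not increase $\|K\|_2$, and it increases $b(K)$ arbitrarily little. This proves (8).

*(a)* Fix $\epsilon$. There are finitely many possible pairs of a frame and a value of $\hat c$, and each has a deterministic bandwidth $h\asymp\psi_\sigma^{1/\beta}$. The proof of (15) applies to all of them simultaneously.

Let $\xi^*$ be the maximum over these pairs of the supremum of $|\xi|$ on the part of $Z$ within $h$ of $\Gamma$. We have $2\ln(Ch^{-m})=(\varkappa+o(1))\ln\frac1\sigma$, so (14) gives $\mathbb E\xi^*\le(1+o(1))(\varkappa\ln\frac1\sigma)^{1/2}$.

On the event used for (15), $\big|\hat c-|c(p)|\big|\le2\epsilon$ for small $\sigma$. Insert (9) and the sharp value of $C_1$ in (15). The error in an active frame is then at most
$$(1+C_0\epsilon)Lh^\beta\Big(b(K)+\|K\|_2\frac{\xi^*}{(\varkappa\ln\frac1\sigma)^{1/2}}\Big)+C\varphi_\sigma.$$

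Let $I_\epsilon(f)$ be the infimum of $c(p)^2J_\epsilon(p,\nu)$ over the frames that fit $f$. Use (8), (9) and $\varphi_\sigma=o(\psi_\sigma)$. For $\sigma\le\sigma_0(\epsilon)$ and all $f\in\mathcal F_L$ we obtain
$$\psi_\sigma^{-1}\mathbb E\,d_H(\hat\Gamma,\Gamma)\le(1+C_0\epsilon)\,A\,L^{m/(2\beta+m)}\big(\varkappa/I_\epsilon(f)\big)^{\beta/(2\beta+m)}+\epsilon.$$

Let $\epsilon_\sigma\to0$ so slowly that $\sigma\le\sigma_0(\epsilon_\sigma)$. By (i) and (4), $\liminf I_{\epsilon_i}(f_i)\ge I(f_0)$ whenever $\epsilon_i\to0$ and $\|f_i-f_0\|_1\to0$. This proves (a).

*(b)* We repeat the proof of Theorem 3, where now $\bar I=I(f_0)$. The new point is to respect (C).

Since $r$ is small, $f_0$ satisfies the inequality in (C) with some $L_0<L$, at distances up to $2r$. We first flatten its edge near $p$. Let $0\le\chi\le1$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For small $s>0$, replace $u_0$ by
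$$u_1(x)=u_0(x)\,\chi(\ln|x|/\ln s).$$
Then $u_1=u_0$ for $|x|\ge s$, and $u_1=0$ for $|x|\le s^2$. Because $u_0=O(|x|^2)$ and $\nabla u_0=O(|x|)$, we have, as $s\to0$,
$$\|\nabla^2u_1\|\le\|\nabla^2u_0(0)\|+o(1)\quad\text{on }\{|x|\le2\sqrt s\}.$$

This gives (C) with constant $L_0+o(1)$ for pairs at distance at most $\sqrt s$ that involve a modified point. For more distant pairs the same holds because points and normals move by $O(s)$. Fix $s$ so that the new image lies in $U_{\eta/2}$ and satisfies (C) with a constant below $L$, at distances up to $3r/2$. The value of $\bar I$ is unchanged.

Now place the bumps in the flat disc, taking $\rho<s^2/4$. Choose a compactly supported $\phi\in\Sigma_\infty$ with $\|\phi\|_2\le1$ and $\phi(0)\ge(1-\epsilon)A$. Separate the supports by at least $D'h$, where $D'\ge1$ and $(D')^{\beta-1}\ge2\sup|\nabla\phi|$. Then the gradient of $\sum\theta_k\phi_k$ has Hölder constant at most $L$.

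The unit normal is a $1$-Lipschitz function of the gradient, so (C) holds for pairs in the flat disc. A pair with one point in a bump and the other outside this disc is at a distance bounded below. For such pairs (C) holds for small $h$, by the strict inequality above. Finally, (C) and $C^1$ closeness to the edge of $f_0$ give (B), with $r$ and $M$ depending only on $f_0$, $\beta$ and $L$.

Thus $f_\theta\in\mathcal F_L\cap U_\eta$ and (16) applies. Letting $\epsilon\to0$ completes the proof. ■

### Proof of Theorem 5

Use the frame and the ball from the proof of Theorem 3, with $\epsilon=\frac12$. Replace $u_0$ by $u_0+w\phi$, where $\phi$ is a fixed smooth bump supported in $\{|x|<\rho/2\}$ with $\phi(0)=1$, and $w>0$ is small. Call the new image $f_w\in\mathcal F$, and put $g=f_w-f_0$. Then $\|g\|_1\le Cw$. By the implicit function theorem, $Xg(\cdot,t)$ is bounded in every $C^j$, uniformly in $w$ and $|t|\le\tau$.

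Let $\chi\in C_c^\infty(\mathbb R^d)$ have integral one and vanishing moments of orders $1,\dots,j-1$. Put $\chi_h=h^{-d}\chi(\cdot/h)$ and $e=-\chi_h*g$. Then $\|e\|_{C^k}\le Cwh^{-k-d}$, and
$$X(g+e)(x,t)=\iint\chi(x',y')\big[Xg(x,t)-Xg(x-h(x'-ty'),t)\big]\,dx'dy'=O(h^j)$$
for $|t|\le\tau$. For small $h$, all lines of $\mathcal L$ meeting the support of $g+e$ have such slopes.

Take $h=\sigma^{1/j}$ and $w=h^{k+d}/C$, so that $\|e\|_{C^k}\le1$. The laws of the data under $f_0$ and $f_w+e$ then have bounded Kullback–Leibler divergence. Their edges are at distance at least $\sigma^{(k+d)/j}/C$. The two-point bound gives a minimax risk of at least this order, and $j$ is arbitrary. ■
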